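# Exact Polynomial-Time Embedding of Random $d$-Euclidean Elections with $m$ Candidates and at Least $m^\varepsilon$ Voters

Claude

*Autonomous unpublished manuscript*

## Abstract

In a $d$-Euclidean election, voters and candidates can be placed in $\mathbb R^d$ so that every voter ranks the candidates by distance. For each $d\ge2$, recognizing these elections is $\exists\mathbb R$-complete, and existing solvers find embeddings only for small instances. We show that random yes-instances can be embedded in polynomial time.

Fix $d\ge 2$, $\varepsilon>0$ and a convex body in $\mathbb R^d$. Draw $m$ candidates and $n\ge m^\varepsilon$ voters independently from the body, each with its own density lying between two fixed positive constants. We give a deterministic polynomial-time algorithm that sees only the rankings and, with probability tending to $1$ as $m\to\infty$, returns an embedding that reproduces every vote exactly. The algorithm does not know the body, the densities or $\varepsilon$. The number of voters has no upper bound, and the output coordinates have $O(\log m)$ bits. The main ingredient is a quantitative rigidity theorem for the comparisons in which a voter is almost indifferent.

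## 1 Introduction

Finding points that explain a collection of rankings is a classical problem, known in psychometrics as multidimensional unfolding [2, 5]. On a line it is solvable in polynomial time [7]. In every fixed dimension $d\ge2$, Peters [14] proved that deciding whether the points exist is $\exists\mathbb R$-complete. He also showed that their coordinates may need exponentially many bits.

Dvořák, Pokorný, Knop and Slávik [8] observed a wide gap between this theory and practice. Simple forbidden substructures refute most PrefLib elections within a second. Their experiments also show an asymmetry between the two answers. To certify a yes-instance they solve a nonconvex quadratically constrained program (QCP), and this succeeded on instances with up to $24$ candidates and $12$ votes. No efficient counterpart of their refutation tests is known for yes-instances.

This raises a basic question. Draw random points in a square, write down the election they induce, and erase the points. Can an embedding be found in polynomial time? Such elections are a standard source of synthetic data in computational social choice [17]. An approximate reconstruction does not answer the question, because a placement that reverses even one comparison is not a certificate.

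### 1.1 Related Work

Escoffier, Spanjaard and Tydrichová [10] search for planar embeddings by a randomized procedure. Neither their method nor the QCP of [8] has a polynomial running-time guarantee. Embeddings are known to exist when there are very few voters or candidates [3, 4].

Statistical work on ordinal embedding concerns uniqueness in the limit and approximate reconstruction. Kleindessner and von Luxburg [13] prove asymptotic uniqueness, and Arias-Castro, Berenfeld and Kane [1] treat unfolding in the continuum. Jain, Jamieson and Nowak [11] and Díaz, McDiarmid and Mitsche [6] bound reconstruction errors. Erickson, van der Hoog and Miltzow [9] show that logarithmic precision suffices for several $\exists\mathbb R$-complete recognition problems after random perturbation. This gives short certificates, but no efficient way to find them.

Several ideas below have classical origins. Repeatedly linearizing a system of inequalities is a form of Newton's method [15]. Rigidity under one-sided constraints is studied for tensegrities [16]. Controlling a random sum through its conditional expectations follows Kim and Vu [12].

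### 1.2 Our contribution

Let $K\subseteq[0,1]^d$ be compact and convex with nonempty interior, and let $\varphi\ge1$. In a *$(K,\varphi)$-random election*, every voter or candidate $x$ independently receives a point of $K$, drawn with a density $f_x$ satisfying $1/\varphi\le f_x\le\varphi$ on $K$. Voters rank candidates by distance, and the points are then hidden.

The model includes uniform points in a square or a disc. It also includes arbitrary positions in the cube perturbed by Gaussian noise of fixed variance, conditioned on staying in the cube.

**Theorem 1.** *For every fixed $d\ge2$ there is a deterministic polynomial-time algorithm that, given an election with $m$ candidates and $n$ voters, returns either* `Unknown` *or a $d$-Euclidean embedding whose coordinates have $O(\log m)$ bits.*

*For all fixed $K$, $\varphi$ and $\varepsilon>0$, on a $(K,\varphi)$-random election with $n\ge m^\varepsilon$ it returns an embedding with probability $1-o(1)$ as $m\to\infty$. The bound is uniform in $n$ and in the densities.*

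To our knowledge, this is the first polynomial-time guarantee for exactly embedding random elections in dimension $d\ge2$, even for $n=m$ uniform points in a square.

The algorithm starts from a crude placement and repeatedly solves the linearization of the QCP of [8] inside a shrinking box. It reaches an exact embedding once the linearization error is smaller than the margin by which some embedding satisfies the comparisons. For $n=m$ and $d=2$, we guarantee a margin of about $m^{-5/2}$. Locating the points to within their spacing $m^{-1/2}$ would therefore be far from sufficient. Our rigidity theorem shows that the iteration locates them to within about $m^{-2}$, which makes the linearization error about $m^{-4}$.

### 1.3 Paper Organization

Section 2 fixes notation and lists standard tools. Section 3 finds an embedding with a good margin. Section 4 proves the rigidity theorem. Section 5 gives the algorithm and proves Theorem 1. Section 6 lists open questions.

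## 2 Preliminaries

An election $(C,V)$ has $m$ candidates and $n$ voters, and each voter $v$ has a strict ranking $\succ_v$ of $C$. Votes may repeat. A *placement* is a map $\gamma\colon C\cup V\to\mathbb R^d$, and its *gaps* are
$$g_{v,a,b}(\gamma)=|\gamma(v)-\gamma(b)|^2-|\gamma(v)-\gamma(a)|^2 .$$
A *comparison* is a triple $(v,a,b)$ with $a\succ_v b$. The placement is an *embedding* if every comparison has positive gap. We do not insist on injectivity, which a small perturbation provides.

From now on $d,K,\varphi,\varepsilon$ are fixed, the election is $(K,\varphi)$-random, and $n\ge m^\varepsilon$. Implicit constants depend only on these four parameters and on auxiliary functions fixed independently of $m$ and $n$. "With high probability" (w.h.p.) means with probability $1-o(1)$, uniformly as in Theorem 1. Logarithms are binary.

We identify voters and candidates with their hidden points and call this placement $\gamma^*$. For any point $x$, put $g_{x,a,b}=|x-b|^2-|x-a|^2$. The *region* of a voter $v$ is the set of points $x$ with $g_{x,a,b}>0$ whenever $a\succ_v b$.

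For a scalar or vector function $Y$ on $C$, let $\|Y\|_p=(\frac1m\sum_c|Y(c)|^p)^{1/p}$. Matrix norms are spectral norms unless marked otherwise.

### 2.1 Linearization

For a displacement $\delta\colon C\cup V\to\mathbb R^d$ we have
$$g_{v,a,b}(\gamma+\delta)=g_{v,a,b}(\gamma)+L^\gamma_{v,a,b}(\delta)+\bigl(|\delta_b|^2-|\delta_a|^2-2\delta_v\cdot(\delta_b-\delta_a)\bigr),\tag{1}$$
where $L^\gamma_{v,a,b}$ is linear. If candidates move by $O(\eta)$ and voters by $O(\eta')$, where $\eta\le\eta'$, the last term is $O(\eta\eta')$. At $\gamma^*$ we omit the superscript:
$$L_{v,a,b}(\delta)=2(b-v)\cdot\delta_b-2(a-v)\cdot\delta_a-2(b-a)\cdot\delta_v .$$

A *trivial motion* is a vector field $T(x)=Bx+t$ with $B+B^\top=2sI$ for some real $s$. These are the infinitesimal similarities. We write $|T|=\|B\|+|t|$. Note that $L_{v,a,b}(T)=2s\,g_{v,a,b}$.

### 2.2 Three scales

Let $\kappa=\frac14\min\{\varepsilon,\frac1{d+1}\}$ and define
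$$r=\frac{\log^2m}{m^2},\qquad \sigma=m^{-2-\kappa}\max\{n^{-1/d},\,m^{-2d}\},$$
$$\rho=m^{\kappa}\max\Bigl\{\frac1{nm},\ \frac1{m^2}\Bigl(\frac mn\Bigr)^{1/(d+1)},\ m^{-2d-1}\Bigr\}.$$
Here $r$ will bound the size of the regions, $\sigma$ will be the margin, and $\rho$ will be the accuracy for the candidates.

**Observation 2.** *We have $m^{-2d-1}\le\rho\le 1/m$ and $\rho\max\{\rho,m^{-2}\}\le m^{-\kappa}\sigma$.*

*Proof.* Write $n=m^\nu$. Then $\rho=m^{\kappa-\ell}$ with $\ell=\min\{1+\nu,\ 2+\frac{\nu-1}{d+1},\ 2d+1\}$, which gives the first claim. For the second it suffices to show
$$\ell+\min\{\ell,2\}-2-\min\{\nu/d,2d\}\ge4\kappa .$$
For $\varepsilon\le\nu\le1$ the left side is $2\nu-\nu/d\ge\varepsilon$. On $[1,2d^2]$ it equals $2+\frac{\nu-1}{d+1}-\frac\nu d$, which decreases to $\frac1{d+1}$. For $\nu\ge2d^2$ it is nondecreasing. ∎

### 2.3 Standard tools

**(T1) Shells.** For a fixed point $x$ with $|x|=O(1)$, a candidate $c$ and an interval $I$, we have $\Pr[\,|c-x|^2\in I\,]=O(|I|)$. This follows from polar coordinates and uses $d\ge2$.

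**(T2) Large numbers.** W.h.p., uniformly over functions $h$ on $K$ whose supremum norm and Lipschitz constant are at most a given constant,
$$\frac1m\sum_{c}\frac{h(c)}{f_c(c)}=\int_Kh+o(1),\qquad\text{and hence}\qquad \|h\|_1\ge\frac1\varphi\int_K|h|-o(1).$$
This follows from Chebyshev's inequality on a finite net of such functions.

**(T3) Random signs.** Let $\zeta_i$ be independent uniform signs. Independent random matrices $X_i$ satisfy $\mathbb E\|\sum_i(X_i-\mathbb EX_i)\|\le2\,\mathbb E\|\sum_i\zeta_iX_i\|$. Fixed real $N\times N$ matrices $B_i$ satisfy [18, Theorem 4.1.1]
$$\mathbb E\Bigl\|\sum_i\zeta_iB_i\Bigr\|\le\sqrt{2\ln(2N)}\;\max\Bigl\{\Bigl\|\sum_iB_iB_i^\top\Bigr\|,\Bigl\|\sum_iB_i^\top B_i\Bigr\|\Bigr\}^{1/2}.$$

**(T4) Riesz–Thorin.** For a square matrix $M$ and $p\ge2$, we have $\|M\|_{p\to p}\le\|M\|^{2/p}\|M\|_{\infty\to\infty}^{1-2/p}$.

**(T5) Integration over fibres.** Let $\pi$ be a smooth submersion from an open subset $\mathcal Z$ of a Euclidean space to $\mathbb R^N$, and let $h\in C_c^\infty(\mathcal Z)$. The image of $h(z)\,dz$ under $\pi$ has a smooth, compactly supported density. Its value at $y$ is the integral of $h$ against a measure that does not depend on $h$ and has full support on $\pi^{-1}(y)$.

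## 3 Regions of the Voters

We first show that bisectors pass close to every point of $K$, in enough directions to enclose it.

**Lemma 3.** *There is a constant $\alpha>0$ such that w.h.p. the following holds. For every $x\in K$ and every unit vector $u$ there are candidates $a,b$ with*
$$0<g_{x,a,b}<r\qquad\text{and}\qquad u\cdot(b-a)\ge\alpha .$$
*In particular, the region of every voter $v$ lies within distance $r/(2\alpha)$ of $v$.*

*Proof.* Fix $(x_0,u_0)$ and a sphere about $x_0$ that meets the interior of $K$. An open piece of a sphere lies in no hyperplane. So the sphere contains interior points $a_0,b_0$ of $K$ with $u_0\cdot(b_0-a_0)>0$.

Choose small balls $U_a,U_b\subseteq K$ about these points, a short interval $I$ about $|x_0-a_0|^2$, and a small product neighbourhood of $(x_0,u_0)$. For all $(x,u)$ in the neighbourhood we then have:

- $u\cdot(b-a)=\Omega(1)$ whenever $a\in U_a$ and $b\in U_b$;
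- $\Pr[c\in U_a,\ |c-x|^2\in I']=\Omega(|I'|)$ for every candidate $c$ and every interval $I'\subseteq I$, and likewise for $U_b$.

By compactness, finitely many neighbourhoods suffice. We treat one of them.

Fix $x$, and divide $I$ into bins of length $r/5$. Expose half of the candidates one at a time. Call a bin *occupied* if it contains $|a-x|^2$ for an exposed $a\in U_a$. Since $mr=o(1)$, each candidate occupies a new bin with conditional probability $\Omega(1)$. Thus $\Omega(m)$ bins become occupied, except with probability $e^{-\Omega(m)}$.

Each remaining candidate falls in $U_b$, exactly two bins after an occupied one, with probability $\Omega(mr)$. This yields a pair with $r/5<g_{x,a,b}<3r/5$, except with probability $e^{-\Omega(m^2r)}=e^{-\Omega(\log^2m)}$.

Take a union bound over a net of points $x$ of mesh $r/(20\sqrt d)$. The identity $g_{y,a,b}=g_{x,a,b}-2(b-a)\cdot(y-x)$ extends the conclusion to all points. With $x=v$ and $u$ the direction of $y-v$, the same identity gives the last claim. ∎

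A voter may lie very close to the boundary of her region. We obtain a better margin by moving her inwards.

**Lemma 4.** *W.h.p. there is an embedding $\gamma^\circ$ that agrees with $\gamma^*$ on $C$, moves each voter by $O(r)$, and gives every comparison a gap of at least $\sigma$.*

*Proof.* For each voter $v$, maximize over $x$ the smallest value of $g_{x,a,b}$ among consecutive pairs $a\succ_v b$. By Lemma 3 the maximum is attained within $O(r)$ of $v$. Other gaps are sums of consecutive ones, so it suffices to show that every maximum is at least $\sigma$.

Suppose the maximum for $v$ is $t<\sigma$. By linear programming duality there are $e\le d+1$ consecutive pairs $(a_j,b_j)$ and positive weights $\omega_j$ of sum $1$ such that
$$\sum_j\omega_j(b_j-a_j)=0,\qquad\sum_j\omega_j\,g_{x,a_j,b_j}=t\quad\text{for all }x.\tag{2}$$
The pairs form a forest. Collecting terms gives $\sum_j\omega_j(b_j-a_j)=\sum_c\lambda_cc$, where the $\lambda_c$ sum to zero on each tree. Each $\omega_j$ is, up to sign, the sum of the $\lambda_c$ on one side of its edge. Hence some candidate has $|\lambda_c|=\Omega(1)$.

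**Case 1: $n\le m^{2d^2}$.** Put $\tau=\sigma m^2=m^{-\kappa}n^{-1/d}$ and condition on the point $v$. Round each $\omega_j$ down to $\tau i_j$ with $i_j$ an integer, and discard the pairs with $i_j=0$. Let $e$ now count the remaining pairs. By (2),
$$\Bigl|\sum_j\tau i_j(b_j-a_j)\Bigr|=O(\tau),\qquad 0<g_{v,a_j,b_j}<\frac1{m^2i_j},\qquad \frac1\tau-d-1\le\sum_ji_j\le\frac1\tau .\tag{3}$$

Fix the forest and the integers. As above, some candidate $c$ has a coefficient of absolute value $\Omega(1)$ in the first sum. Given the other candidates, the first condition confines $c$ to a ball of radius $O(\tau)$. This ball meets each sphere about $v$ in area $O(\tau^{d-1})$.

The gap conditions involve $c$ only through $|c-v|$. So we first integrate $c$ over the sphere about $v$. We then integrate the other candidates from the leaves towards the roots, taking $c$ as the root of its tree and using (T1) once per edge. Finally we integrate $|c-v|$ and the other roots. This shows that (3) has probability
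$$O\Bigl(\tau^{d-1}m^{-2e}\prod_j i_j^{-1}\Bigr).$$

There are at most $m^{2e}$ choices of the pairs. The largest $i_j$ is $\Omega(1/\tau)$, and it has $O(1)$ possible values once the others are fixed. Summing over all choices gives $O(\tau^d\log^dm)$. A union bound over the voters gives $O(m^{-\kappa d}\log^dm)=o(1)$.

**Case 2: $n>m^{2d^2}$.** Now $\sigma=m^{-2d-2-\kappa}$. Write $\hat c=(c,|c|^2)\in\mathbb R^{d+1}$. By (2), $|\sum_c\lambda_c\hat c|<\sigma$.

Take $c$ with $|\lambda_c|=\Omega(1)$. The coefficient vectors that sum to zero on each tree and equal $1$ at $c$ form an affine space of dimension $e-1\le d$. Therefore $\hat c$ lies within $O(\sigma)$ of a hyperplane determined by the forest and its other candidates.

This has probability $O(\sigma)$. Indeed, let $(y,y_0)$ be a unit normal of the hyperplane. Then $y\cdot c+y_0|c|^2$ must lie in a given interval of length $O(\sigma)$. If $|y_0|\ge1/(8\sqrt d)$, complete the square and use (T1). Otherwise, one partial derivative of this function is bounded away from zero throughout the cube, which gives the same bound.

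There are $O(m^{2d+2})$ choices of the forest and of $c$. The total probability is $O(m^{-\kappa})$, with no union bound over voters needed. ∎

## 4 Rigidity of the Hidden Embedding

This section proves that a displacement which almost satisfies the linearized comparisons is almost trivial.

**Theorem 5.** *In a $(K,\varphi)$-random election with $n\ge m^\varepsilon$, w.h.p. the following holds for all $\theta\ge0$ and $\eta\in[0,1]$. Let $\delta$ be a displacement with $|\delta_c|\le\eta$ for all $c\in C$, and suppose that*
$$g_{v,a,b}+L_{v,a,b}(\delta)\ge-\theta\quad\text{for every comparison }(v,a,b).$$
*Then there is a trivial motion $T$ with $|T|=O(\eta)$ such that*
$$\max_{c\in C}|\delta_c-T(c)|=O(\rho+\theta),\qquad\max_{v\in V}|\delta_v-T(v)|=O(\rho+r+\theta).$$

We combine $d+1$ comparisons of one voter so that her own displacement cancels. Averaging these combinations leads to integral operators that detect every nontrivial motion. We then show that the comparisons of gap below $\rho$ already approximate these operators.

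### 4.1 Frames

A *frame* is a tuple $z=(v,a_0,b_0,\dots,a_d,b_d)$ of points of $\mathbb R^d$ such that:

1. the origin is an interior point of the convex hull of the $d+1$ vectors $b_j-a_j$;
2. no $a_j$ or $b_j$ equals $v$;
3. all entries except possibly $a_0$ are interior points of $K$.

The frames form an open set $\mathcal Z$. Let $\omega_j(z)>0$ be the barycentric coordinates of the origin in condition 1; they are smooth on $\mathcal Z$. Put $g(z)=(g_{v,a_j,b_j})_{j=0}^d$, and call $z$ *exact* if $g(z)=0$. We also denote $a_0,b_0,\dots,a_d,b_d$ by $c_1,\dots,c_k$, where $k=2d+2$.

The term $\delta_v$ cancels from $\sum_j\omega_jL_{v,a_j,b_j}(\delta)$. Writing $Y$ for the displacement of the other entries, what remains is
$$F_z(Y)=2\sum_{j=0}^d\omega_j\bigl[(b_j-v)\cdot Y(b_j)-(a_j-v)\cdot Y(a_j)\bigr]=:\sum_{i=1}^kw_i(z)\cdot Y(c_i).$$

**Lemma 6.** *Let $W\colon K\to\mathbb R^d$ be continuous. If $F_z(W)=0$ for every exact frame in the interior of $K$, then $W$ is a trivial motion.*

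*Proof.* Fix an interior point $v$. A *tie* is a pair $(a,b)$ of interior points at the same positive distance from $v$. Put $\Phi(a,b)=(b-v)\cdot W(b)-(a-v)\cdot W(a)$. Choose $d$ ties whose differences $b-a$ form a basis, and let $X$ be the vector with
$$\Phi(a,b)=(b-a)\cdot X\tag{4}$$
on these ties.

Consider another tie whose difference has no zero coordinate in this basis. After reversing some pairs, the $d+1$ ties form an exact frame. The hypothesis then gives (4) for the new tie. Such ties are dense, so (4) holds for all ties.

Apply (4) to $a=v-tu$ and $b=v+tu$, where $u$ is a unit vector:
$$u\cdot\bigl(W(v+tu)+W(v-tu)\bigr)=2u\cdot X .$$
Letting $t\to0$ shows that $X=W(v)$. Since $v$ was arbitrary and $W$ is continuous, $u\cdot W$ is affine along each line of direction $u$ through the interior. Hence the ratio $(x-y)\cdot(W(x)-W(y))/|x-y|^2$ is constant on each such line. By (4) it is the same for all lines through one interior point. It is therefore a global constant $s$.

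Move the origin to an interior point and put $W_0(x)=W(x)-W(0)-sx$. Then $x\cdot W_0(x)=0$ and $x\cdot W_0(y)=-y\cdot W_0(x)$. Letting $y$ range over a basis shows that $W_0$ is linear, and the identity shows that it is skew-symmetric. ∎

### 4.2 Averaging over frames

For $2\le i\le k$, the map $z\mapsto(c_1,c_i,g(z))$ is a submersion on $\mathcal Z$. Indeed, if a pair has an endpoint in a position other than $1$ and $i$, moving that endpoint changes only the gap of this pair, with nonzero derivative. The only possible exception is the pair $(a_0,b_0)$ when $i=2$, and its gap has nonzero derivative in $v$.

For $h\in C_c^\infty(\mathcal Z)$, let $h^{(i)}(x,y,t)$ be the smooth density that (T5) gives for this map. Let $h^{(1)}(x,t)$ be the density for the submersion $z\mapsto(c_1,g(z))$. Then $h^{(1)}(x,0)=\int h\,d\mu_x$, where $\mu_x$ has full support on the exact frames with $c_1=x$.

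For $\psi\in C_c^\infty(\mathcal Z)$ define the smooth vector-valued functions
$$P_\psi(x)=(\psi w_1)^{(1)}(x,0),\qquad H_\psi(x,y)=\sum_{i=2}^k(\psi w_i)^{(i)}(x,y,0).$$
For a continuous field $W$ on $K$, Fubini's theorem gives
$$\bar A_\psi W(x):=P_\psi(x)\cdot W(x)+\int_KH_\psi(x,y)\cdot W(y)\,dy=\int\psi(z)F_z(W)\,d\mu_x(z).\tag{5}$$
The corresponding operator on fields $Y\colon C\to\mathbb R^d$ is
$$A_\psi Y(a)=P_\psi(a)\cdot Y(a)+\frac1m\sum_{c\in C}\frac{H_\psi(a,c)\cdot Y(c)}{f_c(c)} .$$
It satisfies $\|A_\psi Y\|_p=O(\|Y\|_p)$, uniformly in $p\ge1$.

**Lemma 7.** *There are a finite set $\Psi\subseteq C_c^\infty(\mathcal Z)$ of nonnegative functions and a constant $\beta>0$ such that w.h.p. the following holds for all $p\ge1$. If $\|Y\|_p\le\|Y-T\|_p$ for every trivial motion $T$, then*
$$\max_{\psi\in\Psi}\|A_\psi Y\|_p\ge\beta\|Y\|_p .$$

*Proof.* We first find $\psi_1,\dots,\psi_d$ such that $P_{\psi_j}$ equals the $j$-th unit vector throughout $K$.

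Fix $x\in K$. For every interior point $v\ne x$ close enough to $x$, the sphere about $v$ through $x$ meets the interior of $K$. Choose an interior point $b_0\ne x$ on it. Add $d$ suitable antipodal pairs on a small sphere about $v$ to obtain an exact frame with $a_0=x$. At this frame, $w_1$ is a nonzero multiple of $x-v$.

By concentrating $\psi$ near the frame, we see that the linear space $\{P_\psi(x):\psi\in C_c^\infty(\mathcal Z)\}$ contains $x-v$. This holds for an open set of points $v$, so the space is $\mathbb R^d$. Multiplying $\psi$ by a smooth function of $c_1$ multiplies $P_\psi$ by that function. Inverting locally and using a partition of unity therefore gives $\psi_1,\dots,\psi_d$. Write each as a difference of two nonnegative functions in $C_c^\infty(\mathcal Z)$, and put these into $\Psi$.

Suppose now that $Y$ satisfies the hypothesis, that $\|Y\|_p=1$, and that $\|A_\psi Y\|_p<\beta\le1/(4d)$ for all $\psi\in\Psi$. Define a field $W$ on $K$ by
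$$W_j(x)=-\frac1m\sum_c\frac{H_{\psi_j}(x,c)\cdot Y(c)}{f_c(c)} .$$
On $C$ we have $Y_j-W_j=A_{\psi_j}Y$, so $\|Y-W\|_p\le2d\beta$. Hence $\sup_K|W-T|\ge\frac12$ for every trivial motion $T$. Since $\|Y\|_1\le1$, the field $W$ is bounded and Lipschitz, with a constant determined by $\varphi$ and the $\psi_j$.

The fields with these properties form a compact set $\mathcal W$ in the supremum norm, by the Arzelà–Ascoli theorem. By Lemma 6 and (5), each member of $\mathcal W$ has $\int_K|\bar A_\psi W|>0$ for some $\psi\ge0$. By compactness, we can add finitely many functions to $\Psi$ so that
$$\max_{\psi\in\Psi}\int_K|\bar A_\psi W|\ge\beta_0>0\quad\text{for all }W\in\mathcal W .$$
Neither $\Psi$ nor $\beta_0$ depends on $\beta$, $p$, $m$ or the election.

By (T2), $A_\psi W=\bar A_\psi W+o(1)$ uniformly on $C$. Applying (T2) again gives $\|A_\psi W\|_p\ge\|A_\psi W\|_1\ge\beta_0/(2\varphi)$ for some $\psi\in\Psi$. On the other hand,
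$$\|A_\psi W\|_p\le\|A_\psi Y\|_p+O(\|Y-W\|_p)=O(\beta).$$
For a small enough constant $\beta$, this is a contradiction. ∎

### 4.3 Frames in the election

In this subsection we use only the first $\min\{n,m^{2d^2+d}\}$ voters and write $n$ for their number. This does not change $\rho$.

A *sampled frame* is a frame consisting of a voter and $k$ distinct candidates. Let $f(z)$ be the product of the values $f_x(x)$ over all its entries except $c_1$, and put
$$D=n(m-1)(m-2)\cdots(m-k+1)\,\rho^{d+1}=\Theta\bigl(n(\rho m^2)^{d+1}/m\bigr).$$

Fix $h\in C_c^\infty(\mathcal Z)$, a position $i\in\{1,\dots,k\}$ and a sign $\pm$. Define an $m\times m$ matrix by
$$M_{a,c}=\frac1D\sum_z\frac{h(z)}{f(z)},$$
where $z$ ranges over the sampled frames with $c_1=a$, $c_i=c$ and $\pm g(z)\in(0,\rho)^{d+1}$. Let $\bar M_{a,c}$ be the expectation of $M_{a,c}$ given the points $a$ and $c$.

The factor $1/f$ cancels the densities of the integrated points. So for either sign,
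$$\bar M_{a,a}=h^{(1)}(a,0)+O(\rho)\quad(i=1),\qquad\bar M_{a,c}=\frac{h^{(i)}(a,c,0)+O(\rho)}{(m-1)f_c(c)}\quad(i>1,\ a\ne c),\tag{6}$$
and all other entries vanish.

**Lemma 8.** *W.h.p., $\|M-\bar M\|\le m^{-\kappa/3}$ and $\|M-\bar M\|_{\infty\to\infty}=O(1)$.*

*Proof.* **Step 1: separating the positions.** For a colouring $\chi\colon C\to\{1,\dots,k\}$, let $M^\chi$ and $\bar M^\chi$ use only the tuples in which $c_l$ has colour $l$ for every $l$. Then $M-\bar M$ is $k^k$ times the average of $M^\chi-\bar M^\chi$ over all $\chi$. It therefore suffices to bound $\mathbb E\|M^\chi-\bar M^\chi\|$ for each $\chi$.

Fix $\chi$, and regard the voters as class $0$, occupying position $0$. Let $S$ be any sum of matrices indexed by these tuples, each depending only on the points of its tuple. For $J\subseteq\{0,\dots,k\}$,
$$\mathbb E\bigl\|S-\mathbb E[S\mid\text{classes in }J]\bigr\|\le2\sum_{l\notin J}\mathbb E\Bigl\|\sum_{x\in\text{class }l}\zeta_xS^{(x)}\Bigr\|,\tag{7}$$
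where $S^{(x)}$ collects the terms containing $x$.

To see this, integrate out the classes outside $J$ one at a time. By Jensen's inequality, the step for class $l$ contributes at most $\mathbb E\|S-\mathbb E_lS\|$, where $\mathbb E_l$ integrates only that class. Given the other classes, the matrices $S^{(x)}$ are independent, so (T3) applies.

**Step 2: expected numbers of extensions.** Call a tuple *active* if it respects $\chi$, lies in the support of $h$, and has all $d+1$ gaps in $(-\rho,\rho)$. Prescribe the entries in the positions $J$, together with their points. Let $\Lambda_J$ be the supremum, over all prescriptions, of the expected number of active extensions. We claim that if $J$ contains a candidate position, then
$$\Lambda_J=O(D)\ \text{ for }|J|=1,\qquad\Lambda_J=O(Dm^{-\kappa})\ \text{ for }|J|\ge2.\tag{8}$$

Suppose first that the voter is prescribed. By (T1), a pair with zero, one or two prescribed endpoints contributes a factor $O(\rho m^2)$, $O(\rho m)$ or $1$, respectively. If $\rho m^2\ge1$, then
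$$\Lambda_J=O\bigl((\rho m^2)^d\max\{\rho m,1\}\bigr)=O\Bigl(D\max\Bigl\{\frac1n,\frac1{\rho nm}\Bigr\}\Bigr)=O(Dm^{-\kappa}).$$
If $\rho m^2<1$, then $\Lambda_J=O(1)$, while the second term in the definition of $\rho$ gives $D=\Omega(m^\kappa)$.

Suppose next that the voter is not prescribed, and that $e$ pairs are fully prescribed. On the compact support of $h$, any $d$ of the vectors $b_j-a_j$ have determinant bounded away from zero. So a voter meets the $e$ gap conditions with probability $O(\rho^{\min\{e,d\}})$. The other pairs contribute the same factors as before.

- For $e\le d$, this gives $\Lambda_J=O(n\rho^{d+1}m^{k-|J|})=O(Dm^{1-|J|})$.
- For $e=d+1$, it gives $\Lambda_J=O(n\rho^d)=O(D/(\rho m^{2d+1}))=O(Dm^{-\kappa})$.

This proves (8).

**Step 3: largest numbers of extensions.** Let $N_J$ be the largest actual number of active extensions of a choice of entries in the positions $J$. List these numbers on the diagonal of a matrix, which has size $m^{O(1)}$. Applying (7), (T3) and the Cauchy–Schwarz inequality to this matrix gives
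$$\mathbb EN_J\le\Lambda_J+O(\sqrt{\log m})\sum_{l\notin J}\bigl(\mathbb EN_J\cdot\mathbb EN_{J\cup\{l\}}\bigr)^{1/2}.$$
Hence $\mathbb EN_J\le2\Lambda_J+O(\log m)\sum_{l\notin J}\mathbb EN_{J\cup\{l\}}$. By downward induction on $|J|$, the bounds (8) also hold for $\mathbb EN_J$, up to a factor $\log^{O(1)}m$.

**Step 4: the matrix norms.** Apply (7) with $S=M^\chi$ and $J=\{1,i\}$. The conditional expectation is $\bar M^\chi$. Each active tuple contributes $O(1/D)$ to one entry. Bounding a symmetric matrix by its largest absolute row sum, we get for class $l$
$$\Bigl\|\sum_xS^{(x)}S^{(x)\top}\Bigr\|=O\Bigl(\frac{N_{\{1\}}N_{\{i,l\}}}{D^2}\Bigr),\qquad\Bigl\|\sum_xS^{(x)\top}S^{(x)}\Bigr\|=O\Bigl(\frac{N_{\{i\}}N_{\{1,l\}}}{D^2}\Bigr).$$
Now (T3), Cauchy–Schwarz and Step 3 give $\mathbb E\|M-\bar M\|\le m^{-\kappa/2}\log^{O(1)}m$. Markov's inequality proves the first claim.

The absolute row sums of $\bar M$ are $O(1)$ by (6). Choose $h'\in C_c^\infty(\mathcal Z)$ with $h'\ge|h|$. The absolute row sums of $M$ are at most the diagonal entries of the matrix defined by $h'$ and $i=1$. By the first claim and (6), these entries are $O(1)$ w.h.p. ∎

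### 4.4 Proof of Theorem 5

Let $p=\lambda\log m$, where the constant $\lambda>0$ is chosen below. Choose a trivial motion $T$ minimizing $\|\delta|_C-T\|_p$, and put $Y=(\delta-T)|_C$. Then $\|T\|_1\le\|T\|_p\le2\eta$. By (T2) and the equivalence of norms on the space of trivial motions, $|T|=O(\eta)$. Since $L_{v,a,b}(T)=2s\,g_{v,a,b}$, every comparison satisfies
$$L_{v,a,b}(\delta-T)\ge-\theta-O(g_{v,a,b}).\tag{9}$$

Consider a sampled frame $z$. If $g(z)\in(0,\rho)^{d+1}$, then (9) gives $F_z(Y)\ge-O(\rho+\theta)$. If $-g(z)\in(0,\rho)^{d+1}$, we apply (9) to the reversed pairs and get $F_z(Y)\le O(\rho+\theta)$.

Fix $\psi\in\Psi$. For each sign, multiply these inequalities by $\psi(z)/(Df(z))$ and sum over the frames with $c_1=a$. The total weight is $O(1)$, by (6) and Lemma 8.

Each sum applies $kd$ matrices of the form $M$ to the coordinates of $Y$, with $h$ running over the coordinates of the functions $\psi w_i$. By (6), replacing each $M$ by $\bar M$ produces $A_\psi$, up to matrices whose absolute row and column sums are $O(1/m)$. The operator $A_\psi$ is the same for both signs. Thus, for every candidate $a$,
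$$A_\psi Y(a)+E^+Y(a)\ge-O(\rho+\theta),\qquad A_\psi Y(a)+E^-Y(a)\le O(\rho+\theta),$$
where, by Lemma 8 and (T4), the error operators satisfy
$$\|E^\pm Y\|_p=O\bigl(m^{-2\kappa/(3p)}\bigr)\|Y\|_p=O\bigl(2^{-2\kappa/(3\lambda)}\bigr)\|Y\|_p .$$
The implicit constants do not depend on $\lambda$. Combining the two inequalities with Lemma 7 gives
$$\beta\|Y\|_p\le O(\rho+\theta)+O\bigl(2^{-2\kappa/(3\lambda)}\bigr)\|Y\|_p .$$
Choose $\lambda$ so that the last coefficient is at most $\beta/2$. Then
$$\max_c|Y(c)|\le m^{1/p}\|Y\|_p=2^{1/\lambda}\|Y\|_p=O(\rho+\theta).$$

Finally, let $v$ be any voter of the election, and put $X=\delta_v-T(v)$. If $X\neq0$, Lemma 3 gives a comparison $(v,a,b)$ of gap below $r$ with $(b-a)\cdot X\ge\alpha|X|$. By (9),
$$-\theta-O(r)\le L_{v,a,b}(\delta-T)\le O(\rho+\theta)-2\alpha|X| .$$
So $|X|=O(\rho+r+\theta)$. ∎

## 5 Finding the Embedding with Linear Programs

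### 5.1 The algorithm

Let $q=1+\lceil\sqrt{\log m}\,\rceil$, and call the first $q$ candidates *anchors*. In the random model, candidates are numbered before their points are drawn. For every assignment of points of $\{0,1/q,\dots,1\}^d$ to the anchors, do the following.

1. Place each voter at the point assigned to her favourite anchor. Then place each candidate $c$ at the position of a voter who gives $c$ the best rank it receives in the election. Call this placement $\gamma$, and set $\eta=1/\lceil\log q\rceil$.
2. Set $\eta'=\max\{\eta,\lceil\log m\rceil^3/m^2\}$. Solve the following linear program in $t$ and the displacement $\xi$:
$$\begin{aligned}\text{maximize }\ &t\\ \text{subject to }\ &g_{v,a,b}(\gamma)+L^\gamma_{v,a,b}(\xi)\ge t&&\text{for every comparison }(v,a,b),\\ &\xi_c\in[-\eta,\eta]^d,\quad\xi_v\in[-\eta',\eta']^d&&\text{for all }c\in C,\ v\in V.\end{aligned}$$
3. Replace $\gamma$ by $\gamma+\xi$, rounded to multiples of $m^{-2d-4}$. If $\gamma$ is an embedding, return it.
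4. Halve $\eta$. If $\eta\ge m^{-2d-1}$, go to step 2.

If every assignment fails, return `Unknown`.

There are $(q+1)^{dq}=m^{o(1)}$ assignments, and each uses $O(\log m)$ linear programs. All coordinates stay bounded and have $O(\log m)$ bits. The running time is therefore polynomial on every input. Step 3 uses exact arithmetic, so every returned embedding is correct.

### 5.2 Analysis

**Lemma 9.** *W.h.p., for some assignment, step 1 places every voter and candidate within $O(q^{-1/(2d)})$ of its hidden point.*

*Proof.* Put $s=q^{-1/(2d)}$. By convexity, a ball of radius $t\le\sqrt d$ centred in $K$ meets $K$ in volume $\Theta(t^d)$. Chernoff bounds over a net of centres and radii show that w.h.p.:

- every ball of radius $s$ centred in $K$ contains an anchor and a voter;
- every ball of radius $t\in[s,\sqrt d]$ centred in $K$ contains $\Theta(t^dm)$ candidates.

For the anchors, the failure probability is $O(s^{-d})e^{-\Omega(qs^d)}=o(1)$. The other failure probabilities are smaller.

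Assign to each anchor a nearest grid point. Every voter is within $s$ of her favourite anchor, so her error is $O(s)$.

Now take a candidate $c$. Some voter is within $s$ of $c$ and ranks $O(s^dm)$ candidates above it. A voter at distance $t\ge s$ from $c$ ranks $\Omega(t^dm)$ candidates above it. Hence the voter chosen for $c$ is within $O(s)$ of $c$. ∎

*Proof of Theorem 1.* Assume the conclusions of Lemma 4, Theorem 5 and Lemma 9, and follow the assignment given by Lemma 9. Call an iteration *good* if, at its start, there is a similarity $S$ of ratio in $[\frac12,2]$ such that
$$|\gamma(c)-S(c)|\le\eta/2\ \text{ for all }c\in C,\qquad|\gamma(v)-S(v)|\le\eta'/2\ \text{ for all }v\in V.$$
The first iteration is good with $S$ the identity, because $q^{-1/(2d)}=o(1/\log q)$. Throughout the run, $\eta'=o(1)$ and $r=o(\eta')$.

**The outcome of a good iteration.** The embedding $S\circ\gamma^\circ$ lies in the box of the linear program, and all its comparisons have gap at least $\sigma/4$. By (1), the optimum is at least $\sigma/4-O(\eta\eta')$. Rounding changes gaps by $O(m^{-2d-4})=o(\sigma)$. By (1) again, the new placement $\gamma^+$ satisfies
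$$g_{v,a,b}(\gamma^+)\ge\sigma/8-O(\eta\eta')\quad\text{for every comparison }(v,a,b).\tag{10}$$

**If $\eta\ge\rho\log m$, the next iteration is good.** Put $\delta=S^{-1}\circ\gamma^+-\gamma^*$. This displacement moves candidates by $O(\eta)$ and voters by $O(\eta')$. By (10) and (1), it satisfies the hypothesis of Theorem 5 with $\theta=O(\eta\eta')$. Let $T(x)=Bx+t$ be the resulting trivial motion.

Since $|T|=O(\eta)$, the map $R(x)=\exp(B)x+t$ is a similarity of ratio $1+O(\eta)$, and $R(x)=x+T(x)+O(\eta^2)$ on $K$. For $S^+=S\circ R$ we obtain
$$|\gamma^+(c)-S^+(c)|=O(\rho+\eta\eta')=o(\eta),\qquad|\gamma^+(v)-S^+(v)|=O(\rho+r+\eta\eta')=o(\eta').$$
The radii $\eta$ sum to $o(1)$, so the accumulated ratio remains $1+o(1)$. Neither radius shrinks by more than half in one iteration. Hence the next iteration is good.

**Termination.** Unless it has already returned an embedding, the algorithm reaches a good iteration with $\frac12\rho\log m\le\eta<\rho\log m$. This iteration is executed because $\rho\ge m^{-2d-1}$. By Observation 2,
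$$\eta\eta'=O(\log^4m)\cdot\rho\max\{\rho,m^{-2}\}=o(\sigma).$$
By (10), every comparison now has positive gap, and step 3 returns an embedding. ∎

## 6 Conclusion

In every fixed dimension $d\ge2$, $(K,\varphi)$-random elections with at least $m^\varepsilon$ voters can be embedded exactly in polynomial time with high probability. For these elections, the nonconvex program of [8] can be replaced by $m^{o(1)}$ linear programs. The guarantee is asymptotic. Some constants come from compactness arguments, and we have not tested the algorithm experimentally.

The first open question concerns very few voters. Sixteen of the PrefLib instances left unresolved in [8] have three votes and at least $100$ candidates. Our proof uses $n\ge m^\varepsilon$ in Observation 2 and Lemma 8. Can random planar elections with three voters also be embedded in polynomial time?

A second question is whether the lower bound on the densities can be removed. In particular, does the theorem extend to untruncated Gaussians, or to voters and candidates with different supports? In those models an outlying candidate may be ranked last by everyone, so rigidity cannot hold uniformly over the candidates.
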